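# Worst-Case Cost Tolerance of Distributed Averaging Frequency Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how unequal the reserve costs in a power network may be before distributed averaging frequency control can fail. The $\mathcal H_2$ formula of Poolla et al. for this controller assumes identical quadratic costs and a communication graph that copies the grid. We drop both assumptions, keeping linear swing dynamics with uniform parameters, and measure the spread of the cost curvatures by one number $\chi$. Let $\tau$ be the integrator time constant, $d$ the damping, and $\lambda,\nu$ the algebraic connectivities of the two graphs. Without inertia, the controller converges globally for smooth strongly convex costs if $\chi<\tau\lambda+d\nu$. If $\chi>\tau\lambda+d\nu$, some pair of weighted paths is unstable and has infinite $\mathcal H_2$ norm. For small inertia $m$, our two thresholds differ by $O(m^2)$. Over networks with an odd number $n$ of buses, unit susceptances, averaging gain $\gamma$ and a well-damped mean frequency, the value of $\tau+d\gamma$ needed in the worst case is $(1+o(1))\chi n^2/\pi^2$. Finally, for any fixed tuning, non-constant i.i.d. random costs destabilize an explicit sequence of networks with probability tending to one.

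## I. Introduction

Secondary frequency control returns a power network to its nominal frequency and, ideally, shares the required reserves at least cost. Distributed averaging controllers [2], [3] do so with one integrator per bus and a consensus term that equalizes marginal costs. They need no central aggregator, which makes them attractive for large networks.

Poolla, Simpson-Porco, Monshizadeh and Dörfler [1] compared this controller with broadcast and primal-dual controllers in the $\mathcal H_2$ norm. They found that at high averaging gain it recovers the size-independent performance of broadcast control. Their formula assumes uniform bus parameters, identical quadratic costs, and a communication Laplacian proportional to that of the grid. They report similar behavior in a simulation with unequal parameters, and list convergence for non-quadratic costs as open.

Two kinds of convergence result are available. Passivity proofs apply when the controller is weighted to match the costs exactly. They cover quadratic costs [4], [5] and, more recently, costs whose gradients are rescaled copies of one function [6]. For general strongly convex costs, Simpson-Porco [7] proved stability once the time constant exceeds some $\tau^\star$. That theorem allows far more general plants than ours, but does not estimate how $\tau^\star$ depends on the network.

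The closest negative result we know is due to Tucci et al. [8]. For DC microgrids, they showed by example that a product of two Laplacians and a positive diagonal matrix can have negative eigenvalues. The same algebraic mechanism underlies our examples. Loss of stability with network size is also known for consensus of order three or more, and for second-order consensus on certain directed graphs [9].

This leaves two questions. How much cost heterogeneity does a given tuning tolerate? And must the gains grow with the network?

We answer both in the worst case, for linear swing dynamics with uniform parameters and undirected graphs. Section III gives an explicit condition for global exponential convergence with non-quadratic costs, and bounds the change in the $\mathcal H_2$ norm. Section IV-A shows that the condition is exact without inertia, and exact to first order in the inertia otherwise. Section IV-B shows that on networks with unit susceptances the gains must grow like $n^2$, and finds the constant. Section IV-C treats random costs and reweighted controllers. In all our examples the grid is a path and the communication graph is the same path with its buses relabeled. Section V evaluates the bounds for the parameters of [1].

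## II. Power Network Model and $\mathcal H_2$ Norms

### A. Network and Controller

Let $L$ and $L_c$ be the Laplacians of two connected, undirected, weighted graphs on $n$ buses, the grid and the communication graph. Their smallest positive eigenvalues are $\lambda_2(L)$ and $\lambda_2(L_c)$. Bus $i$ has angle $\theta_i$, frequency deviation $\omega_i$, reserve $p_i$, cost $J_i(p_i)$ and marginal cost $x_i$. The closed loop is

$$
\begin{aligned}
\dot\theta&=\omega, & m\dot\omega&=-L\theta-d\omega+P^\star+p,\\
\tau\dot x&=-\omega-L_cx, & p_i&=(J_i')^{-1}(x_i).
\end{aligned}\tag{1}
$$

This is the controller of [7], and for $J_i(p)=\frac12k_ip^2$ it is that of [1].

**Assumption 1 (Uniform Parameters).** The constants $m\ge0$, $d>0$ and $\tau>0$ are common to all buses. If $m=0$, then $\omega$ is an algebraic variable.

**Assumption 2 (Bounded Curvature).** Each $J_i:\mathbb R\to\mathbb R$ is differentiable, and all difference quotients of $J_i'$ lie in $[k_{\min},k_{\max}]\subset(0,\infty)$.

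Both assumptions are in force throughout. Define

$$
k=\frac{2k_{\min}k_{\max}}{k_{\min}+k_{\max}},\qquad
\varepsilon=\frac{k_{\max}-k_{\min}}{k_{\max}+k_{\min}},\qquad
\chi=\frac{\varepsilon^2}{4k}.\tag{2}
$$

The slopes of $(J_i')^{-1}$ then lie between $(1-\varepsilon)/k$ and $(1+\varepsilon)/k$. We call $\chi$ the *cost spread*. It is half the constant in the reverse Cauchy–Schwarz inequality of Shisha and Mond [10] for this range of slopes.

Up to a common shift of the angles, (1) has a unique equilibrium. There $\omega=0$, $x=x^\star\mathbf 1$ and $\mathbf 1^\top(P^\star+p)=0$, so $p$ minimizes $\sum_iJ_i(p_i)$ subject to power balance. We say that (1) *converges* if this equilibrium is globally exponentially stable, modulo the shift, for every $P^\star$.

### B. Performance in the $\mathcal H_2$ Norm

For quadratic costs let $K=\operatorname{diag}(k_i)$. As in [1], we add white noise $b\eta$ to $P^\star$, with $b>0$, and observe the deviation of $K^{1/2}p$. With $z=ms^2+ds$, the transfer function is

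$$
G(s)=-bsK^{-1/2}Q(s)^{-1},\qquad Q(s)=(zI+L)(\tau sI+L_c)+sK^{-1}.\tag{3}
$$

Thus $\|G\|_{\mathcal H_2}^2$ is the stationary mean of $p^\top Kp$ in error coordinates.

We call the closed loop *unstable* if it has an eigenvalue with positive real part. Such an eigenvalue is a zero of $\det Q$, and hence a pole of $G$. The $\mathcal H_2$ norm is then infinite.

## III. Distributed Averaging Performance with Unequal Costs

Our convergence results need one more assumption. It says that the mean-frequency loop $1/(1+k\tau z)$ has no resonance peak. The instability results do not use it.

**Assumption 3 (Damped Mean Frequency).** $k\tau d^2\ge2m$.

**Theorem III.1 (Convergence and Performance).** *Let Assumptions 1–3 hold. Let $0<\lambda\le\lambda_2(L)$ and $0<\nu\le\lambda_2(L_c)$, with $4m\lambda\le d^2$. If*

$$
\chi<\chi_-:=\tau\lambda+\frac\nu2\Big(d+\sqrt{d^2-4m\lambda}\Big),\tag{4}
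$$

*then (1) converges. If the costs are also quadratic, and $G_0$ denotes (3) with $K=kI$, then*

$$
\frac{\sqrt{1-\varepsilon}}{1+\rho}\le\frac{\|G\|_{\mathcal H_2}}{\|G_0\|_{\mathcal H_2}}\le\frac{\sqrt{1+\varepsilon}}{1-\rho},
\qquad \rho=\max\Big\{\varepsilon,\sqrt{\chi/\chi_-}\Big\}.\tag{5}
$$

*If $L$ and $L_c$ commute, both conclusions hold without (4), and with $\rho=\varepsilon$.*

All proofs are in the Appendix.

The commuting case includes the setting $L_c=\gamma L$ of [1]. There, under Assumption 3, non-quadratic costs do not prevent convergence. For unequal quadratic costs, the formula of [1] remains accurate up to factors that depend only on $k_{\max}/k_{\min}$.

For general graphs, condition (4) tightens as the network grows. Call a pair of graphs a *unit network* if every line has susceptance $1$ and every communication link has weight $\gamma$. By Fiedler's bound [11], a connected unweighted graph on $n$ nodes has $\lambda_2\ge4\sin^2(\pi/2n)$. Take this value for $\lambda$, and $\nu=\gamma\lambda$. Since

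$$
\chi_-\ge(\tau\lambda+d\nu)(1-2m\lambda/d^2),
$$

we obtain the following.

**Corollary III.2 (Sufficient Gains).** *Fix $m$, $d$ and $k_{\min}<k_{\max}$. Let the gains $(\tau_n,\gamma_n)$ satisfy Assumption 3 and*

$$
\liminf_{n\to\infty}\frac{\tau_n+d\gamma_n}{n^2}>\frac{\chi}{\pi^2}.
$$

*Then, for all large $n$, (1) converges on every $n$-bus unit network and for all costs satisfying Assumption 2.*

## IV. Limits of Distributed Averaging for Optimal Frequency Regulation

Our examples come from one family. Let $n=2N+1$ and number the buses $-N,\dots,N$. The grid is a path, viewed as two parallel feeders that leave bus $0$. For $i=1,\dots,N$, the lines $\{i-1,i\}$ and $\{-i+1,-i\}$ have susceptance $c_i>0$.

Given signs $\sigma_1,\dots,\sigma_N$, let $\Pi$ be the permutation matrix that exchanges buses $i$ and $-i$ whenever $\sigma_i=-1$. Set

$$
L_c=\gamma\,\Pi L\Pi^\top.
$$

We call this pair a *twisted path*. Its communication links join consecutive positions along the feeders, but sometimes cross from one feeder to the other.

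### A. Sharpness of the Threshold

**Theorem IV.1 (Instability above the Threshold).** *Let $\lambda,\nu>0$, and suppose that*

$$
\chi>\chi_+:=d\nu+\frac{\tau^2d\lambda}{\tau d+m\nu}.\tag{6}
$$

*Then there are a twisted path with $\lambda_2(L)=\lambda$ and $\lambda_2(L_c)=\nu$, and quadratic costs with $k_i\in\{k_{\min},k_{\max}\}$, for which (1) is unstable.*

For $m=0$ the two thresholds coincide:

$$
\chi_-=\chi_+=\tau\lambda+d\nu .
$$

Non-quadratic costs then have the same worst-case threshold as quadratic costs with two values. As $m\to0$, both thresholds equal $\tau\lambda+d\nu-m\lambda\nu/d+O(m^2)$.

For $\nu=\gamma\lambda$, the overdamped condition reads $\varepsilon^2<4(k\tau+kd\gamma)\lambda$. The term $(k\tau+kd\gamma)\lambda$ is the one that attenuates each mode in the overdamped $\mathcal H_2$ formula of [1]. Here it appears as a stability margin.

### B. Scaling with System Size

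Theorem IV.1 uses very unequal susceptances. The next result does not.

**Theorem IV.2 (Necessary Gains).** *Fix $m$, $d$ and $k_{\min}<k_{\max}$. For each odd $n\ge3$ there are a twisted path with unit susceptances and quadratic costs with $k_i\in\{k_{\min},k_{\max}\}$, with signs and costs independent of the gains, such that the following hold.*

*(i) **Finite Size:** The closed loop is unstable whenever*

$$
\chi n^2\ge12\,(\tau+d\gamma+2/k).\tag{7}
$$

*(ii) **Sharp Constant:** The closed loop is unstable for all large odd $n$ if the gains satisfy*

$$
\limsup_{n\to\infty}\frac{\tau_n+d\gamma_n}{n^2}<\frac{\chi}{\pi^2}.
$$

Part (ii) matches Corollary III.2. In particular, for fixed $\gamma$ and odd $n$, the worst-case value of the time constant $\tau^\star$ of [7] over unit networks is $(1+o(1))\chi n^2/\pi^2$.

We may instead fix $k$ and a tuning that satisfies Assumption 3. Let $\varepsilon_n$ be the supremum of the values of $\varepsilon$ for which convergence holds on all $n$-bus unit networks. For odd $n$, (4) and (7) give

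$$
(2\pi-o(1))\,\frac{\sqrt{k(\tau+d\gamma)}}{n}\le\varepsilon_n\le\sqrt{48}\;\frac{\sqrt{k(\tau+d\gamma)+2}}{n}.
$$

Once the communication graph is arbitrary, the assumption of identical costs can therefore be relaxed by order $1/n$ and no further.

### C. Random Costs and Reweighted Controllers

So far the costs were placed to suit the twists. Instability does not require this.

**Theorem IV.3 (Random Costs).** *There is a deterministic sequence of twisted paths with unit susceptances, one for each odd $n$, with the following property. Fix $m,d,\tau,\gamma$, and draw quadratic cost coefficients $k_i$ independently from any fixed distribution on $[k_{\min},k_{\max}]$ other than a point mass. Then (1) is unstable with probability tending to one as $n\to\infty$.*

One may also adapt the controller to the local cost, replacing its equation in (1) by

$$
\tau_i\dot x_i=-r_i\omega_i-(L_cx)_i.\tag{8}
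$$

Consider two types of bus. Type $+$ has cost coefficient $k_{\min}$, time constant $\tau_+>0$ and weight $r(1+\varepsilon')$. Type $-$ has $k_{\max}$, $\tau_->0$ and $r(1-\varepsilon')$. Here $r>0$ and $|\varepsilon'|<1$.

**Proposition IV.4 (Inexact Weights).** *Let $n\ge3$ be odd, and suppose that*

$$
\frac{r(\varepsilon-\varepsilon')^2}{4k}\,n^2\ge12\big(\max\{\tau_+,\tau_-\}+d\gamma+2r/k\big).\tag{9}
$$

*Then the closed loop under (8) is unstable for some twisted path with unit susceptances and some assignment of types.*

The passivity designs [4]–[6] correspond to $r_i\propto1/k_i$, that is, $\varepsilon'=\varepsilon$. They are stable, but a weight error of order $1/n$ can destabilize them. Such errors are hard to avoid for non-quadratic costs, since $k_i$ is then the curvature at the operating point and moves with the load.

The proposition also covers the variant $\tau\dot p=-\omega-L_c\nabla J(p)$, which integrates power rather than marginal cost (cf. [12]). Its linearization is (8) with $\tau_i=\tau/k_i$ and $r_i=1$.

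## V. Discussion and Numerical Values

Table I evaluates (4) and (7) for the parameters used in [1], namely $m=d=1$, $\tau=6$, $\gamma=5$ and $k=4$. The entries come from the formulas, not from simulation.

**Table I.** Network sizes tolerated by a fixed tuning.

| $k_{\max}/k_{\min}$ | Every unit network converges | A twisted path is unstable ($n$ odd) |
|:-:|:-:|:-:|
| 4 | $n\le69$ | $n\ge79$ |
| 2 | $n\le125$ | $n\ge141$ |
| 1.5 | $n\le208$ | $n\ge235$ |
| 1.1 | $n\le875$ | $n\ge987$ |

The broadcast controller of [1] has no such size limit. It sets $\tau\dot\mu=\mathbf 1^\top\omega/n$ and $p=-\mu K^{-1}\mathbf 1$. With $\bar w=\operatorname{tr}(K^{-1})/n$, averaging the swing equations gives

$$
m\tau\ddot\mu+d\tau\dot\mu+\bar w\mu=b\,\mathbf 1^\top\eta/n .
$$

Its cost is therefore $n\bar w\,\mathbb E\mu^2=b^2/(2\tau d)$ for every $K$. On the networks of Theorem IV.2, distributed averaging with fixed $\tau$ needs $\gamma$ of order $n^2$ merely to have a finite cost.

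These are worst-case statements about the pair of graphs. A given network may be stable far above the threshold, as the commuting case shows. The crossing links of a twisted path are short if the feeders run side by side, but they can join electrically distant buses. The unstable modes located in Theorems IV.2(ii) and IV.3 are also slow, so a short simulation could miss them.

## VI. Conclusions

For linear swing dynamics with uniform parameters, we found the worst-case tolerance of distributed averaging to unequal convex costs. The threshold is exact without inertia. With inertia and a damped mean frequency, it is asymptotically exact on large unit networks. In that regime either identical costs or proportional Laplacians guarantee convergence at every size. Without both, no fixed tuning of (1) does.

It remains to close the $O(m^2)$ gap between (4) and (6), and to find the threshold for non-uniform inertia and damping. We also do not know the worst case when the communication graph must be a subgraph of the grid.

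## References

[1] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," *Proc. IEEE Conference on Decision and Control*, 2019. arXiv:1909.02792.

[2] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, pp. 2603–2611, 2013.

[3] M. Andreasson, D. V. Dimarogonas, K. H. Johansson, and H. Sandberg, "Distributed vs. centralized power systems frequency control," *Proc. European Control Conference*, 2013.

[4] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," *Proc. American Control Conference*, 2015.

[5] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," *Automatica*, vol. 98, pp. 103–113, 2018.

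[6] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," arXiv:2205.00411, 2022.

[7] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461, 2020.

[8] M. Tucci, L. Meng, J. M. Guerrero, and G. Ferrari-Trecate, "A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids," arXiv:1603.03624, 2016.

[9] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[10] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*. Academic Press, 1967.

[11] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Mathematical Journal*, vol. 23, pp. 298–305, 1973.

[12] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," arXiv:1605.09560, 2016.

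[13] G. E. Dullerud and F. Paganini, *A Course in Robust Control Theory*. Springer, 2000.

## Appendix

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### Proof of Theorem III.1

Shift the equilibrium to the origin and let $q=(x-x^\star\mathbf 1)/k$. By Assumption 2, the deviation of $p$ equals $q+v$ with $|v|\le\varepsilon|q|$. Then

$$
\dot\theta=\omega,\qquad m\dot\omega=-L\theta-d\omega+q+v,\qquad k\tau\dot q=-\omega-kL_cq.\tag{10}
$$

For $v=0$, the energy $\frac12(\theta^\top L\theta+m|\omega|^2+k\tau|q|^2)$ has derivative $-d|\omega|^2-kq^\top L_cq$. If this vanishes identically, then $\omega=0$, $q=c\mathbf 1$ and $L\theta=c\mathbf 1$, which forces $c=0$. By LaSalle's principle, the state matrix of (10) is Hurwitz modulo the angle shift.

Let $T$ be the transfer function from $v$ to $q$. We show that $\varepsilon\|T\|_\infty\le\rho$. At a frequency $\Omega>0$, the complex amplitudes satisfy

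$$
\big((d+jm\Omega)I-jL/\Omega\big)\omega=q+v,\qquad \omega=-k(L_c+j\tau\Omega I)q.\tag{11}
$$

*Common eigenvectors.* Along a common eigenvector of $L$ and $L_c$, with eigenvalues $\lambda',\nu'\ge0$, we have $v=-(1+k\xi)q$, where

$$
\xi=(\nu'+j\tau\Omega)\big(d+j(m\Omega-\lambda'/\Omega)\big).
$$

Here $\operatorname{Re}\xi\ge-\tau m\Omega^2$ and $|\xi|\ge\tau d\Omega$. By Assumption 3,

$$
|1+k\xi|^2\ge1+k\tau\Omega^2(k\tau d^2-2m)\ge1.
$$

So $T$ has gain at most one along $\mathbf 1$. If the Laplacians commute, they share an orthonormal eigenbasis and $\|T\|_\infty\le1$.

*The subspace $\mathbf 1^\perp$.* Both Laplacians preserve this subspace. Normalize $|q|=1$ and put $t=|\omega|>0$. From (11),

$$
\omega^*v=\big(dt^2+kq^*L_cq\big)-j\big((k\tau-mt^2)\Omega+\omega^*L\omega/\Omega\big).
$$

The real part is at least $dt^2+k\nu$. The square of the imaginary part is at least $4\lambda t^2(k\tau-mt^2)$. This follows from the AM–GM inequality when $k\tau\ge mt^2$, and is trivial otherwise. Since $|\omega^*v|\le t|v|$,

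$$
\begin{aligned}
|v|^2&\ge4k\tau\lambda+2kd\nu+(d^2-4m\lambda)t^2+k^2\nu^2/t^2\\
&\ge4k\tau\lambda+2kd\nu+2k\nu\sqrt{d^2-4m\lambda}=4k\chi_-.
\end{aligned}
$$

As $\varepsilon^2=4k\chi$, we obtain $\varepsilon\|T\|_\infty\le\rho<1$.

*Convergence.* Let $(A,B,C)$ realize (10) modulo the shift. The bounded real lemma [13, Ch. 7] states that if $A$ is Hurwitz and $\varepsilon\|T\|_\infty<1$, then some $X\succ0$ satisfies

$$
A^\top X+XA+XBB^\top X+\varepsilon^2C^\top C\prec0.
$$

For a state $\psi$ we have $2\psi^\top XBv\le|B^\top X\psi|^2+\varepsilon^2|C\psi|^2$. Hence $\psi^\top X\psi$ decays exponentially along every solution of (1).

*Performance.* For quadratic costs, $K^{-1}=(I+\varepsilon E)/k$ with $E$ diagonal and $\|E\|\le1$. Then $q=T(b\eta+\varepsilon Eq)$, so

$$
G=(I+\varepsilon E)^{1/2}(I-\varepsilon TE)^{-1}G_0.
$$

On the imaginary axis, the singular values of the factor multiplying $G_0$ lie between the two bounds in (5). Integrating squared Frobenius norms proves (5). $\square$

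### Preliminaries for Section IV

Let $\Sigma=\operatorname{diag}(\sigma_i)$. Use the orthonormal basis formed by the even vectors $e_0$, $(e_i+e_{-i})/\sqrt2$ and the odd vectors $(e_i-e_{-i})/\sqrt2$. In this basis

$$
L=L_e\oplus L_o,\qquad L_c=\gamma\,(L_e\oplus\Sigma L_o\Sigma).
$$

Here $L_o$ is the Laplacian of one feeder grounded at bus $0$. Its inverse $H$ has entries $H_{i\ell}=\sum_{h\le\min(i,\ell)}1/c_h$.

Deleting row and column $0$ of $L$ leaves $L_o\oplus L_o$, so interlacing gives $\lambda_2(L)\ge1/\|H\|$. Equality holds because $1/\|H\|$ is a positive eigenvalue of $L$.

**Lemma A.1 (Odd Subsystem).** *Consider the controller (8) with quadratic costs, where buses $i$ and $-i$ have the same data. Let $W$, $\mathcal T$ and $\mathcal R$ be diagonal with entries $1/k_i$, $\tau_i$ and $r_i$ for $1\le i\le N$. Then every zero of $F(s)=\det M(s)$ is a closed-loop eigenvalue, where*

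$$
M(s)=\begin{bmatrix}I+zH&-H^{1/2}W\Sigma H^{1/2}\\[2pt]
\frac s\gamma H^{1/2}\mathcal R\Sigma H^{1/2}&I+\frac s\gamma H^{1/2}\mathcal TH^{1/2}\end{bmatrix}.\tag{12}
$$

*Proof.* An odd solution proportional to $e^{st}$ is determined by

$$
(zI+L_o)\theta=Wx,\qquad(s\mathcal T+\gamma\Sigma L_o\Sigma)x=-s\mathcal R\theta.
$$

Substitute $\theta=H^{1/2}u_1$ and $x=\Sigma H^{1/2}u_2$. Multiplying the equations by $H^{1/2}$ and $H^{1/2}\Sigma/\gamma$, respectively, gives $M(s)u=0$. $\square$

For system (1) we have $\mathcal T=\tau I$ and $\mathcal R=I$. The signs will be chosen by standard error-diffusion rounding.

**Lemma A.2 (Balanced Signs).** *For $|\delta|\le1$ there are signs such that $S_h=\sum_{i\ge h}(\sigma_i+\delta)$ satisfies $|S_h|\le1$ for all $h$. With unit susceptances, $R=\Sigma+\delta I$ then satisfies*

$$
\|H^{1/2}RH^{1/2}\|_F^2=\operatorname{tr}(HRHR)\le N^2.
$$

*Proof.* Start from $S_{N+1}=0$. Take $\sigma_h=-1$ if $S_{h+1}+\delta\ge0$, and $\sigma_h=1$ otherwise. Then $|S_h|\le1$ by induction. With unit susceptances,

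$$
H_{i\ell}^2=\min(i,\ell)^2=\sum_{h\le\min(i,\ell)}(2h-1).
$$

Hence $\operatorname{tr}(HRHR)=\sum_h(2h-1)S_h^2\le N^2$. $\square$

We also use the matrix form of Rouché's theorem. Suppose $M_0$ and $M_1$ are analytic near a closed disc, and $\|M_0^{-1}\|\,\|M_1-M_0\|<1$ on its boundary. Then their determinants have equally many zeros inside. Indeed, $M_0+t(M_1-M_0)$ is invertible on the boundary for $0\le t\le1$, so the winding number of its determinant is constant.

### Proof of Theorem IV.1

Set $\gamma=\nu/\lambda$ and take the signs of Lemma A.2 with $\delta=\varepsilon/2$. Let $1/k_{\pm i}=(1+\varepsilon\sigma_i)/k$ and $k_0=k_{\min}$. Then $W\Sigma=(\Sigma+\varepsilon I)/k$.

The mean $\bar\sigma$ of the signs satisfies $|\bar\sigma+\varepsilon/2|\le1/N$. Fix $N$ so large that

$$
\chi':=-\bar\sigma(\bar\sigma+\varepsilon)/k=\chi-(\bar\sigma+\varepsilon/2)^2/k>\chi_+.
$$

Let $c_2=\dots=c_N=\kappa c_1$, with $c_1$ chosen so that $\|H\|=1/\lambda$. Then $\lambda_2(L)=\lambda$ and $\lambda_2(L_c)=\nu$. As $\kappa\to\infty$, $H$ tends to $\mathbf 1\mathbf 1^\top/(N\lambda)$. By (12), $\lambda\nu F(s)$ tends locally uniformly to

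$$
(ms^2+ds+\lambda)(\tau s+\nu)-\chi's=a_3s^3+a_2s^2+a_1s+a_0,
$$

where $a_3=\tau m$, $a_2=\tau d+m\nu$, $a_1=\tau\lambda+d\nu-\chi'$ and $a_0=\lambda\nu$.

The inequality $\chi'>\chi_+$ is equivalent to $a_1a_2<a_0a_3$. By the Routh–Hurwitz criterion, the limit has a root with positive real part. This includes the case $m=0$, where $a_1<0$. By Rouché's theorem, $F$ has such a root for large $\kappa$. $\square$

### Proof of Proposition IV.4 and Theorem IV.2(i)

Take the signs of Lemma A.2 with $\delta=(\varepsilon+\varepsilon')/2$. Give buses $\pm i$ the type $\sigma_i$, and bus $0$ the type $+$. With $\alpha=(\varepsilon-\varepsilon')/2$,

$$
W\Sigma=(R+\alpha I)/k,\qquad\mathcal R\Sigma=r(R-\alpha I).
$$

From (12), $F(0)=1$ and $F'(0)=\operatorname{tr}\big(M(0)^{-1}M'(0)\big)$. Therefore

$$
\begin{aligned}
\gamma F'(0)&=d\gamma\operatorname{tr}H+\operatorname{tr}(H\mathcal T)+\operatorname{tr}(HW\Sigma H\mathcal R\Sigma)\\
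&=d\gamma\operatorname{tr}H+\operatorname{tr}(H\mathcal T)+\frac rk\Big(\operatorname{tr}(HRHR)-\alpha^2\operatorname{tr}H^2\Big).
\end{aligned}
$$

Since $H_{i\ell}=\min(i,\ell)$,

$$
\operatorname{tr}H=\frac{N(N+1)}2,\qquad
\operatorname{tr}H^2=\frac{N(N+1)(N^2+N+1)}6=\frac{n^2+3}{12}\operatorname{tr}H.
$$

Lemma A.2 gives $\operatorname{tr}(HRHR)<2\operatorname{tr}H$. By (9),

$$
\frac{\gamma F'(0)}{\operatorname{tr}H}<\max\{\tau_+,\tau_-\}+d\gamma+\frac{2r}k-\frac{r\alpha^2n^2}{12k}\le0.
$$

On the other hand, $F'(0)=-\sum1/s_i$, where the sum runs over the roots of the polynomial $F$. Some root thus has positive real part. Theorem IV.2(i) is the case $r=1$, $\varepsilon'=0$ and $\tau_\pm=\tau$. $\square$

### Proof of Theorem IV.2(ii)

Use the network of part (i). The eigenvalues of $L_o$ are $4\sin^2\big((2\ell-1)\pi/2n\big)$ for $1\le\ell\le N$. Let $\lambda\sim\pi^2/n^2$ be the smallest, and put

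$$
s=\frac{\gamma\lambda^2}{\chi}\zeta,\quad
\beta_1=\frac{\tau\lambda}\chi,\quad
\beta_2=\frac{d\gamma\lambda}\chi,\quad
\hat H=\lambda H,\quad
\hat R=\frac{2\lambda}\varepsilon H^{1/2}RH^{1/2}.
$$

Multiply the upper right block of (12) by $2k\lambda/\varepsilon$, and divide the lower left block by the same number. This similarity gives

$$
M_1(\zeta)=\begin{bmatrix}I+\big(\beta_2\zeta+\frac{m\lambda}{d^2}\beta_2^2\zeta^2\big)\hat H&-(\hat H+\hat R)\\[2pt]
-\zeta(\hat H-\hat R)&I+\beta_1\zeta\hat H\end{bmatrix}.
$$

Suppose the claim fails for infinitely many $n$. Along a subsequence of these, $(\beta_1,\beta_2)\to(\bar\beta_1,\bar\beta_2)$ with $\bar\beta_1+\bar\beta_2<1$. By Lemma A.2, $\|\hat R\|\le2\lambda N/\varepsilon\to0$.

The $\ell$th eigenvalue of $\hat H$ tends to $g_\ell=(2\ell-1)^{-2}$ and is at most $\pi^2g_\ell/4$. The convergence is therefore uniform in $\ell$. In the eigenbasis of $H$ it follows that $\|M_1-M_0\|\to0$, uniformly for bounded $\zeta$, where

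$$
M_0(\zeta)=\bigoplus_{\ell=1}^N\begin{bmatrix}1+\bar\beta_2\zeta g_\ell&-g_\ell\\-\zeta g_\ell&1+\bar\beta_1\zeta g_\ell\end{bmatrix}.
$$

Let $f_\ell$ be the determinant of the $\ell$th block. The polynomial

$$
f_1(\zeta)=\bar\beta_1\bar\beta_2\zeta^2-(1-\bar\beta_1-\bar\beta_2)\zeta+1
$$

has a root $\zeta_0$ with positive real part. Each $f_\ell$ is a nonzero polynomial independent of $n$, and the blocks tend to the identity locally uniformly as $\ell\to\infty$. Hence some circle around $\zeta_0$ lies in the open right half-plane and avoids the zeros of all $f_\ell$. On this circle, $\|M_0^{-1}\|$ is bounded independently of $n$.

By Rouché's theorem, $\det M_1$ has a zero inside the circle for large $n$ in the subsequence. This is a contradiction. $\square$

### Proof of Theorem IV.3

Take the signs of Lemma A.2 with $\delta=N^{-3/4}$. Put $\hat H=H/N^2$, so that $\|\hat H\|\le1$. In operator norm,

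$$
N^{-5/4}H^{1/2}\Sigma H^{1/2}=-\hat H+O(N^{-1/4}).\tag{13}
$$

Let $w_i=1/k_i$ have mean $\bar w$ and variance $2\varsigma^2>0$. In the even–odd basis,

$$
K^{-1}=\begin{bmatrix}W_e&V\\V^\top&W_o\end{bmatrix},\qquad W_e\succeq I/k_{\max}.
$$

Here $W_o=\operatorname{diag}\big((w_i+w_{-i})/2\big)$, and $V$ is $\operatorname{diag}\big((w_i-w_{-i})/2\big)$ with a zero row added for bus $0$. Define

$$
\Xi=(W_o-\bar wI)\Sigma,\qquad X=N^{-3/2}H^{1/2}\Xi H^{1/2},\qquad Y=\hat H^{1/2}X\hat H^{1/2}=N^{-7/2}H\Xi H.
$$

Within each of $\Xi$ and $V$, the $N$ diagonal entries are independent, bounded and centered, with variance $\varsigma^2$.

*Step 1: $Y$ has a positive eigenvalue of order one.* Let $\mu$ be the largest eigenvalue of $Y$. We claim that for each $\epsilon_0>0$ there is a $C$ such that, for large $N$, the event

$$
\mathcal E=\{\|X\|_F\le C,\ \mu\ge1/C\}
$$

has probability at least $1-\epsilon_0$.

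For the first condition, apply Markov's inequality to $\mathbb E\|X\|_F^2=N^{-3}\varsigma^2\sum_iH_{ii}^2\le\varsigma^2$.

For the second, let $\varphi\ne0$ be smooth with compact support in $(0,1)$, and set $f_i=\varphi(i/N)$. For large $N$, the entries of $L_of$ are second differences, so $|L_of|^2\le\|\varphi''\|_\infty^2N^{-3}$. Testing $Y$ on the vector $L_of$ shows that, whenever $f^\top\Xi f>0$,

$$
\mu\ge N^{-1/2}f^\top\Xi f\,/\,\|\varphi''\|_\infty^2.
$$

By the central limit theorem, the right side tends in law to a nondegenerate centered Gaussian. For large $N$ it thus exceeds some positive constant with probability at least $1/3$. Choosing $h$ functions with disjoint supports gives $h$ independent trials, which all fail with probability at most $(2/3)^h$. Taking $h$ and then $C$ large proves the claim.

*Step 2: eliminating the even modes.* Put $s=\gamma\zeta N^{-11/4}$, with $\zeta$ in the sector

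$$
\mathcal S=\{0<|\zeta|\le2C,\ |\arg\zeta|\le\pi/4\}.
$$

The even block of $Q(s)/s$ is

$$
Q_e=\gamma L_e^2/s+(\tau+d\gamma+m\gamma s)L_e+\tau zI+W_e.
$$

Its Hermitian part dominates $Z=I/k_{\max}+N^{11/4}L_e^2/(3C)$. Hence $Q_e$ is invertible and $\|Z^{1/2}Q_e^{-1}Z^{1/2}\|\le1$.

Take the Schur complement and make the substitution of Lemma A.1. This shows that $\det Q(s)=0$ if and only if (12) is singular with $W=W_o-V^\top Q_e^{-1}V$. The correction to $W_o$ satisfies

$$
\|H^{1/2}V^\top Q_e^{-1}V\Sigma H^{1/2}\|\le\|Z^{-1/2}VH^{1/2}\|_F\,\|Z^{-1/2}V\Sigma H^{1/2}\|_F.\tag{14}
$$

Each factor on the right has mean square $\varsigma^2\sum_{i\ge1}(Z^{-1})_{ii}H_{ii}\le\varsigma^2N\operatorname{tr}Z^{-1}$. The eigenvalues of $L$ are $4\sin^2(\ell\pi/2n)\ge4\ell^2/n^2$ for $0\le\ell<n$. Consequently

$$
\operatorname{tr}Z^{-1}=O\Big(\sum_{\ell\ge0}\frac1{1+\ell^4N^{-5/4}}\Big)=O(N^{5/16}).
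$$

The right side of (14) does not depend on $\zeta$, and its mean is $O(N^{21/16})=o(N^{3/2})$.

Now multiply the upper right block of (12) by $N^{-3/2}$ and the lower left block by $N^{3/2}$, and call the result $M_1(\zeta)$. We have $W_o\Sigma=\Xi+\bar w\Sigma$ and $\|sH\|=O(N^{-3/4})$. Together with (13) and (14), this gives

$$
\sup_{\zeta\in\mathcal S}\|M_1(\zeta)-M_0(\zeta)\|\to0\ \text{ in probability},\qquad
M_0(\zeta)=\begin{bmatrix}I&-X\\-\zeta\hat H&I\end{bmatrix}.
$$

*Step 3: locating a root.* On $\mathcal E$ we have $\|Y\|_F\le C$, and $\det M_0=\det(I-\zeta Y)$ vanishes at $\zeta_0=1/\mu\in[1/C,C]$. At most $4C^4$ eigenvalues of $Y$ have modulus at least $1/(2C)$. So some circle centered at $\zeta_0$, with radius between $\zeta_0/4$ and $\zeta_0/2$, keeps a distance from their reciprocals that is bounded below in terms of $C$ alone.

The enclosed disc lies in the interior of $\mathcal S$ and has $|\zeta|\le3C/2$. Every other eigenvalue $\mu'$ of $Y$ therefore satisfies $|1-\zeta\mu'|\ge1/4$ there. Since $Y$ is symmetric, $\|(I-\zeta Y)^{-1}\|$ is bounded on the circle in terms of $C$ alone. The same holds for $\|M_0^{-1}\|$, by block inversion and the identity

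$$
(I-\zeta\hat HX)^{-1}=I+\zeta\hat H^{1/2}(I-\zeta Y)^{-1}\hat H^{1/2}X.
$$

By Step 2 and Rouché's theorem, $\det Q$ has a zero with positive real part with probability at least $1-\epsilon_0-o(1)$. Since $\epsilon_0$ was arbitrary, the theorem follows. $\square$
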